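# Necessary and Sufficient Distributed Conditions for Size-Independent Stability of Lossy Power Systems with Heterogeneous Nonlinear Bus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which nonlinear bus dynamics can be connected to lossy power networks when two network bounds are known: a lower bound on the symmetric part of the power flow Jacobian and an upper bound on the conductance matrix. The networks are quasi-static, passive, reciprocal, and of any size. We prove that all the resulting systems are locally exponentially stable, with $L^2$ gain at most $C$ on the disturbances they ride through, if and only if two local conditions hold. Each device must be stable on an infinite bus, and all devices must satisfy an inequality with a common frequency multiplier. No constant is lost, and the inequality is also exact for other sums of bus-wise costs. Single-bus disturbance margins then give a system-wide margin in which the number of buses does not appear. A sufficient first-order version of the condition yields an exact Lyapunov function for lossy systems and contains the lossless theorem of Yang, Liu, Wang, and Shen. Generators and inverters with angle feedback satisfy it near their set points under explicit inequalities. A two-bus example shows that the earlier lossy criterion, which rests on an approximation, fails for the exact model.

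## I. Introduction

A grid with very many independently designed devices cannot be certified by studying one model of the whole. Its operator needs a rule that each device can check alone and that guarantees stability of every permitted interconnection. Such a rule should be valid for nonlinear devices and lossy networks, and it should reject as few devices as possible. We look for the weakest rule of this kind.

One approach compares passivity indices. Yang, Liu, Wang, and Shen [1] measure the network by the least eigenvalue $\lambda$ of the symmetrized power flow Jacobian. They prove that a lossless system is stable when each bus is output-differential passive (OD-passive) with index $\sigma_i>-\lambda$. For lossy systems they obtain the same statement under a numerical energy function approximation. Recent extensions to matrix-valued indices [2] and data-driven tests [3] still treat losses approximately. Losses are known to obstruct energy functions [4] and the negative imaginary property of the network [5].

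A second approach uses more general supply rates. Frequency-dependent multipliers give decentralized small-signal certificates [6], [7], and exact criteria exist for certain linearized grids [8]. For nonlinear devices there are differential passivity conditions [9] and, closest to this paper, the first-order dynamic supply rates of Ru *et al.* [10]. These nonlinear conditions are sufficient only. The conservatism caused by restricted information is studied in [11].

Necessity has been examined in the theory of integral quadratic constraints [12]. There are converse theorems for linear systems [13], [14], and for a nonlinear system facing all passive operators [15]. Neither setting applies here. Our devices are prescribed and nonlinear, and their environment is a constant symmetric matrix that must support the given power flow.

In this paper, the time derivative in OD-passivity is replaced by a frequency multiplier shared by all buses. The contributions are as follows.

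- For all passive reciprocal networks satisfying the Jacobian bound of [1], [2] and a conductance bound, we give distributed conditions that are **necessary and sufficient** for exponential stability with a prescribed size-independent gain (Theorem 1). The gain refers to the nonlinear trajectories that return to equilibrium. Theorem 2 gives a disturbance margin within which they do return.
- A sufficient first-order condition gives an **exact Lyapunov function** for lossy systems (Theorem 3). It contains the lossless theorem of [1] and gives explicit tuning rules for the three devices studied there. Some such change is unavoidable, because the lossy criterion of [1] can accept an unstable system.

Our sufficiency proof follows the homotopy method of [12]. The necessity proof borrows two ideas: time shifts remove the conservatism of the S-procedure [16], and multiplier tests can become exact when the dimension is lifted [17]. Its main step builds a finite reciprocal network on which delayed copies of the devices reproduce a frequency-dependent admittance.

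Section II sets up the model, and Section III states the conditions and theorems. Section IV treats generators and inverters, Section V gives three examples, and Section VI concludes. Proofs are in the appendices.

*Notations:* $j=\sqrt{-1}$, $\mathbb I$ is an identity matrix, $\mathbf 1$ is a vector of ones, and $q^-=\max(-q,0)$. We write $|\cdot|$ for the Euclidean or spectral norm and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. The Fourier transform is $\hat v(\omega)=(2\pi)^{-1/2}\int v(t)e^{-j\omega t}dt$. Differentiability on $\mathbb C$ is meant in the real sense. The class $\mathcal S$ consists of the continuous $L^2$ signals that vanish on some left half-line and tend to zero as $t\to\infty$.

## II. Preliminaries and Formulations

### A. Modeling the Bus Dynamics

Bus $i$ has voltage $U_i=V_ie^{j\theta_i}$ and injects the current $I_i$ and the power $P_i+jQ_i=U_i\bar I_i$. Given a set point $(U_i^*,I_i^*)$ with $U_i^*\ne0$, put $v_i=U_i-U_i^*$ and $c_i=-j(I_i-I_i^*)$. The bus dynamics is

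$$\dot x_i=f_i(x_i,c_i),\qquad v_i=g_i(x_i).\tag{1}$$

The state lies in an open *operating region* $\mathcal X_i$ of a Euclidean space, which may be the whole space. The maps $f_i,g_i$ are $C^1$, and $f_i(x_i^*,0)=0$, $g_i(x_i^*)=0$ at a given $x_i^*\in\mathcal X_i$.

We call a bus *polar* if its state contains $y_i=(\theta_i,V_i)^T$, with $V_i>0$, and its input enters through $u_i=-(P_i,Q_i/V_i)^T$. This is the model of [1]. We then write $\tilde u_i=u_i-u_i^*$ and $\tilde y_i=y_i-y_i^*=(\vartheta_i,\nu_i)^T$.

A device may be installed at any reference angle. Its *rotation* by $\phi$ has the same state equation, with $U_i^*,I_i^*,v_i,c_i$ all multiplied by $e^{j\phi}$ at the terminal.

**Definition 1.** An *excursion* is a solution of (1) on $\mathbb R$ that stays in $\mathcal X_i$, equals $x_i^*$ on a left half-line, converges to $x_i^*$, and has $v_i,c_i\in\mathcal S$. A *severity* assigns a number $E\in[0,\infty)$ to each excursion. It must be unchanged by delays and rotations, and zero when $v_i\equiv0$.

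Excursions need not be small. The basic severity is $E=C^{-2}\|v_i\|^2$. Other choices are a multiple of $\sup_t|v_i(t)|^2$, or a fixed charge for violating a limit on $|v_i|$.

### B. Modeling the Lossy Network

The reduced network has a symmetric admittance matrix $Y=G+jB$ with $YU^*=I^*$. Faults and other disturbances enter as a current, so that $I=YU+jw$. Without any approximation,

$$c=-Lv+w,\qquad L:=jY=K+jG,\qquad K:=-B.\tag{2}$$

Let $J$ be the Jacobian, at the set point, of the power flow map $(\theta_i,V_i)_i\mapsto(P_i,Q_i/V_i)_i$. Each device carries two indices, a real symmetric $2\times2$ matrix $\Sigma_i$ and a number $\gamma_i\ge0$. The network must satisfy

$$\tfrac12(J+J^T)+\operatorname{diag}(\Sigma_i)\succeq0,\tag{3}$$

$$0\preceq G\preceq\Gamma:=\operatorname{diag}(\gamma_i).\tag{4}$$

The requirement $\sigma_i>-\lambda$ of [1] gives (3), strictly, with $\Sigma_i=\sigma_i\mathbb I$. The matrix-valued form is that of [2]. If $G$ is diagonally dominant with nonnegative diagonal, (4) holds with the local quantity $\gamma_i=2G_{ii}$. The $R/X$ ratios may differ from line to line.

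For $\eta_i=(\vartheta_i,\nu_i)^T$ and $z_i=e^{j\theta_i^*}(\nu_i+jV_i^*\vartheta_i)$, define

$$\psi_i(z_i):=\eta_i^T\Sigma_i\eta_i+\frac{2P_i^*}{V_i^*}\vartheta_i\nu_i-Q_i^*\vartheta_i^2=\alpha_i|z_i|^2+\operatorname{Re}(\beta_iz_i^2).\tag{5}$$

The last equality determines $\alpha_i\in\mathbb R$ and $\beta_i\in\mathbb C$ from local data. Rotation by $\phi$ preserves $\alpha_i$ and multiplies $\beta_i$ by $e^{-2j\phi}$.

**Lemma 1.** Inequality (3) holds, or holds strictly, if and only if the form

$$\Psi_L(z):=z^HKz+\sum_i\psi_i(z_i)$$

is positive semidefinite, or positive definite, on $\mathbb C^n$.

Appendix A gives the short proof. Related identities appear in [18], [19].

### C. Modeling the Interconnected System

Let $\mathcal F$ be a finite or infinite family of devices, each with its set point, operating region, and indices.

**Definition 2.** An *admissible system* consists of finitely many members of $\mathcal F$, with repetitions and rotations allowed, and a symmetric $Y$ satisfying $YU^*=I^*$, (3), and (4).

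**Assumption 1.** Every member of $\mathcal F$ occurs in some admissible system.

This only discards devices that could never be connected, and it is used only for necessity.

A loop (1)–(2) *rides through* $w\in\mathcal S$ if, starting from rest, every bus performs an excursion.

**Definition 3.** The family $\mathcal F$ is *uniformly stable with gain* $C\in(0,\infty)$ if, in every admissible system, $x^*$ is locally exponentially stable and $\|v\|\le C\|w\|$ for every $w$ that the system rides through.

## III. Exact Distributed Stability Conditions

### A. Conditions on the Bus Dynamics

A *multiplier* is a pair of measurable, possibly unbounded functions $\mu=p+jq$ and $\rho$ from $\mathbb R$ to $\mathbb C$, with $p,q$ real, such that

$$p(\omega)\ge0,\qquad\rho(\omega)=\rho(-\omega),\qquad|\rho(\omega)|^2\le p(\omega)p(-\omega).\tag{6}$$

**Condition 1 (Common multiplier).** Given a severity $E$, there is one multiplier such that every excursion of every $i\in\mathcal F$ satisfies

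$$\int_{\mathbb R}\Big\{2\operatorname{Re}\big[\overline{\mu\hat v_i}\,\hat c_i-\beta_i\rho\,\hat v_i(\omega)\hat v_i(-\omega)\big]-\big(2\alpha_ip+2\gamma_iq^-+|\mu|^2\big)|\hat v_i|^2\Big\}d\omega\ge E.\tag{7}$$

The values at $\pm\omega$ are added before integrating. The integral is then well defined in $[-\infty,\infty)$, by (B.3) below.

**Remark 1.** For a polar bus with $\gamma_i=0$, the choice $\mu=j\delta\omega$, $\rho=0$ turns (7) into

$$2\delta\int\tilde u_i^T\dot y_i\,dt\ge\delta^2\|\dot v_i\|^2+E.$$

This is an integrated form of strict OD-passivity. In general, the conductance bound enters through the single term $2\gamma_iq^-$.

**Condition 2 (Single-bus stability).** For each $i\in\mathcal F$ there is a real $\kappa_i\ge|\beta_i|-\alpha_i$ such that the *test connection*

$$c_i=-\kappa_iv_i+r_i\tag{8}$$

makes $x_i^*$ locally exponentially stable when $r_i=0$.

The test connection ties the device to an infinite bus through the reactance $1/\kappa_i$.

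### B. System-Wide Stability: Necessity and Sufficiency

**Theorem 1 (Exact characterization).** Let $\mathcal F$ satisfy Assumption 1, and let $E$ be any severity.

1. Condition 1 holds if and only if every admissible system satisfies
$$\sum_iE_i\le\|w\|^2\tag{9}$$
for every $w$ that it rides through. Here $E_i$ is the severity of the excursion of bus $i$.
2. Suppose that Condition 1 holds and $E\ge C^{-2}\|v_i\|^2$ on all excursions. Then $x^*$ is locally exponentially stable in every admissible system if and only if Condition 2 holds.

In particular, $\mathcal F$ is uniformly stable with gain $C$ if and only if it satisfies Condition 2 and Condition 1 with $E=C^{-2}\|v_i\|^2$.

The proof is in Appendix B. The best constant that can be certified bus by bus thus equals the worst-case gain over all admissible systems. Any family for which another method proves such a bound also passes our test. With a fixed charge as the severity, part 1 similarly characterizes how many buses can violate a voltage limit per unit of disturbance energy.

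**Remark 2.** Necessity concerns the whole class (3)–(4). If sparsity, a sign pattern, or an upper bound on line strength is also known, weaker conditions may suffice.

Every matrix in the class is the Kron reduction of a network of inductive lines with passive shunts. Indeed, $Y$ is a Schur complement of

$$\begin{pmatrix}jB&jG^{1/2}\\jG^{1/2}&\mathbb I\end{pmatrix}.$$

An off-diagonal entry $ja$ with $a>0$ is an inductive line. One with $a<0$ is produced by an interior node with two unit inductive lines and self-admittance $1/(ja)$. Shunts supply the diagonal entries.

### C. The Stability Region

We next show which disturbances are ridden through. Device $i$ has *margin* $R_i$ if its test connection rides through all $r_i\in\mathcal S$ with $\|r_i\|\le R_i$, and these responses stay in one compact subset of $\mathcal X_i$.

**Theorem 2 (Large disturbances).** Suppose that Conditions 1 and 2 hold with $E\ge C^{-2}\|v_i\|^2$, and that device $i$ has margin $R_i$. In an admissible system, let $l_i$ be the Euclidean norm of row $i$ of $L-\operatorname{diag}(\kappa_k)$. Then the system rides through every $w\in\mathcal S$ with

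$$\|w_i\|+Cl_i\|w\|<R_i\quad\text{for all }i.\tag{10}$$

If $f_i$ is affine in $c_i$, device $i$ has a positive margin.

The proof is in Appendix C. The number of buses does not appear in (10). If all devices have arbitrarily large margins, Theorems 1 and 2 characterize stability with gain $C$ under disturbances of every size.

For polar buses, a first-order multiplier also gives a Lyapunov function. The term with $\epsilon$ below is the classical Popov term [20].

**Condition 3 (OD-passivity with losses).** There are constants $\epsilon\ge0$ and $b>0$, common to all buses, with the following property. Each bus has a $C^1$ function $S_i$ with a strict local minimum at $x_i^*$, and a function $\varphi_i(y_i,\dot y_i)\ge0$, such that on $\mathcal X_i$ and for all inputs

$$\dot S_i\le(\tilde u_i-\Sigma_i\tilde y_i)^T\dot y_i+\epsilon\big[\operatorname{Re}(\bar v_ic_i)-\psi_i(v_i)\big]-\frac{\gamma_i}{4b}|\dot v_i-jbv_i|^2-\varphi_i.\tag{11}$$

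Define

$$\Theta_i(y_i):=P_i^*\Big(\frac{V_i}{V_i^*}\sin\vartheta_i-\vartheta_i\Big)+Q_i^*\frac{V_i}{V_i^*}(\cos\vartheta_i-1),$$

$$W(x):=\tfrac12v^HKv+\sum_i\Big[S_i(x_i)-S_i(x_i^*)+\Theta_i+\tfrac12\tilde y_i^T\Sigma_i\tilde y_i\Big].$$

**Theorem 3 (Exact Lyapunov function).** Consider an admissible system of polar buses with $w=0$ and strict inequality in (3). Suppose that Condition 3 holds.

1. The function $W$ is positive definite near $x^*$, and $\dot W\le-\sum_i\varphi_i$ on $\prod_i\mathcal X_i$. Hence $x^*$ is Lyapunov stable.
2. Suppose also that $x^*$ is isolated, that $\varphi_i>0$ whenever $\dot y_i\ne0$, and that a constant $y_i$ forces a constant $x_i$. Then $x^*$ is asymptotically stable. Its stability region includes every compact component of a sublevel set of $W$ whose only equilibrium is $x^*$.

The proof is in Appendix D. The case $\epsilon=0$, $\gamma_i=0$, $\Sigma_i=\sigma_i\mathbb I$ is the lossless theorem of [1], with its storage minima read as strict.

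## IV. Meeting the Conditions by Control

We revisit the three devices of [1] and drop the bus index. The flux-decay synchronous generator (SG), with PI frequency control and proportional excitation, is

$$M\ddot\theta=-(D+K_P)\dot\theta-K_I\vartheta-(P-P^*),$$

$$T_d'\dot V=-(K_E+1)\nu-(x_d-x_d')(Q/V-Q^*/V^*).$$

Both inverters use the angle droop $\tau_1\dot\theta=-\vartheta-D_1(P-P^*)$. Their voltage laws are the conventional droop (CD) and the quadratic droop (QD), respectively:

$$\tau_2\dot V=-\nu-D_2(Q-Q^*),\qquad\tau_2\dot V=-V\nu-D_2(Q-Q^*V/V^*).$$

All three have the form

$$\tilde u=\big(m\ddot\theta+d_1\dot\theta+k_1\vartheta,\ \ a(V)\dot V+\chi(V)\big)^T,\tag{12}$$

where $a,\chi$ are smooth, $a(V^*)=d_2>0$, $\chi(V^*)=0$, and $\chi'(V^*)=k_2$. The coefficients are:

| | $m$ | $d_1$ | $k_1$ | $d_2$ | $k_2$ |
|---|---|---|---|---|---|
| SG | $M$ | $D+K_P$ | $K_I$ | $\frac{T_d'}{x_d-x_d'}$ | $\frac{K_E+1}{x_d-x_d'}$ |
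| CD | $0$ | $\tau_1/D_1$ | $1/D_1$ | $\frac{\tau_2}{D_2V^*}$ | $\frac{V^*+D_2Q^*}{D_2V^{*2}}$ |
| QD | $0$ | $\tau_1/D_1$ | $1/D_1$ | $\frac{\tau_2}{D_2V^*}$ | $1/D_2$ |

**Proposition 1.** Fix $\epsilon,b>0$. Let a device (12) with indices $\Sigma=\sigma\mathbb I$ and $\gamma$ satisfy $k_1,k_2>\sigma$, $d_1>\epsilon m$, and

$$\gamma\Big[\frac{V^{*2}}{b(d_1-\epsilon m)}+\frac{b}{\epsilon(k_2-\sigma)}\Big]<4,\qquad\gamma\Big[\frac1{bd_2}+\frac{bV^{*2}}{\epsilon(k_1-\sigma)}\Big]<4.\tag{13}$$

Then there are $r_0,\delta>0$, independent of the network, such that (11) holds on $\mathcal X=\{|\tilde y|<r_0\}$ with $\varphi=\delta(|v|^2+|\dot v|^2)$.

Every finite family of such devices, on these regions, satisfies Conditions 1–3 and has positive margins. The severity can be taken as

$$E=C^{-2}(\|v\|^2+\|\dot v\|^2),\qquad C=\max(1,\epsilon)/\min_i\delta_i.$$

The proof is in Appendix E.

**Remark 3.** For $\gamma=0$ and small $\epsilon$, these are the tuning rules of [1]. For any $\gamma$, they can be met by choosing $\epsilon$ small, then $b$ large, and then raising $k_1,k_2$. If there are only inverters, one can instead take $b$ large and then $\epsilon$ large, with no retuning. The rules of [1] are therefore valid on lossy networks of these inverters.

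## V. Case Study

The examples are solved by hand. All use the set points $U_i^*=1$ and $I_i^*=0$.

### A. OD-Passivity Does Not Suffice with Losses

Join two identical SGs by a line of admittance $(\gamma-jb_0)/2$, where $\gamma,b_0>0$. By Lemma 1, $\lambda=0$. By [1, Section IV], the device conditions of the lossy theorem of [1] hold whenever $k_1,k_2,d_1>0$.

The antisymmetric mode of the linearization has $c=-(b_0+j\gamma)v$. With $a_1=k_1+b_0$ and $a_2=k_2+b_0$, its characteristic polynomial is

$$(ms^2+d_1s+a_1)(d_2s+a_2)+\gamma^2.$$

By Routh's test, there is a root in the open right half-plane if

$$d_1(ma_2^2+d_1d_2a_2+a_1d_2^2)<md_2\gamma^2.$$

For every $\gamma>0$ and arbitrarily large $k_1,k_2$, this holds when $d_1>0$ is small. For instance, $d_1=0.1$ and $m=d_2=k_1=k_2=b_0=\gamma=1$ give the unstable polynomial $s^3+2.1s^2+2.2s+5$.

Thus no OD-passivity index, however large, guarantees stability of the exact lossy model. The approximation in [1] omits the skew-symmetric part of $J$, which is a first-order term.

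### B. A Global Threshold in Closed Form

Fix $m,d,k>0$ and indices $\Sigma=\sigma\mathbb I$, $\sigma\ge0$, and $\gamma$. Let $\mathcal F$ consist of all devices

$$m\ddot v+d\dot v+\nabla\Phi(v)=c,\qquad(v,\dot v)\in\mathbb C^2,\tag{14}$$

where $\Phi\in C^2$, $\nabla\Phi(0)=0$, $\nabla^2\Phi(0)=k\mathbb I$, and $\operatorname{Re}(\bar v\nabla\Phi(v))\ge k|v|^2$. This family is uniformly stable, and all its admissible systems ride through every disturbance, exactly when

$$k>\sigma+m\gamma^2/d^2.\tag{15}$$

For sufficiency, put $\epsilon=d/(2m)$ and $S=\frac m2|\dot v+\epsilon v|^2+\frac{\epsilon d}4|v|^2+\Phi(v)$. Then $S$ is radially unbounded and

$$\dot S\le\operatorname{Re}[\bar c(\dot v+\epsilon v)]-\tfrac d2|\dot v|^2-\epsilon k|v|^2.$$

Young's inequality and Barbalat's lemma give Condition 2 and arbitrarily large margins, with $\kappa=0$. Under (15), $\frac d2\omega^2-\gamma\omega^-+\epsilon(k-\sigma)$ is at least a positive multiple of $1+\omega^2$. Integrating the inequality therefore gives Condition 1, with a finite gain, for $\mu=t_0(\epsilon+j\omega)$, $\rho=0$, and small $t_0>0$. Theorems 1 and 2 apply.

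For necessity, take two identical buses and $L=(-\sigma+j\gamma)(\mathbb I-\frac12\mathbf1\mathbf1^T)$. This system is admissible. Its antisymmetric mode has the polynomial $ms^2+ds+k-\sigma+j\gamma$, which is Hurwitz only under (15). For linear devices, (15) is the classical flutter bound [21].

### C. Why the Multiplier Must Be Shared

With zero indices, consider

$$\dot v_1+5v_1+6j|v_1|^2v_1=c_1,\qquad5\ddot v_2+2\dot v_2+v_2=c_2.$$

The first device has $\operatorname{Re}(\bar v_1c_1)=\frac{d}{dt}\frac12|v_1|^2+5|v_1|^2$ and admits $\mu=5$. The second is of type (14). Systems containing only one of the two types thus ride through every disturbance. Mixed systems are small-signal stable with a uniform gain, because the linearizations share $\mu=\frac15+j\omega$.

Nevertheless, a lossless line with $c_1=-c_2=-10(v_1-v_2)$ supports the periodic solution

$$v_1=e^{-jt},\qquad v_2=\tfrac12(3+j)e^{-jt}.$$

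Neither small-signal analysis nor separate large-signal certification of each type detects this oscillation.

## VI. Concluding Remarks

For the network class (3)–(4), single-bus stability and a common multiplier characterize uniform stability of nonlinear bus dynamics, with the exact gain. A first-order multiplier gives a Lyapunov function and tuning rules that need no approximation of the losses.

The general multiplier is obtained by compactness, and we have not shown that it can be taken rational. Line dynamics, networks with prescribed sparsity, and synchronization without an angle reference remain outside the results.

## Appendix A: Proof of Lemma 1

Along the path $y=y^*+t\eta$, with $I=YU$,

$$\sum_i\Big(P_i\vartheta_i+\frac{Q_i}{V_i}\nu_i\Big)=\operatorname{Im}(I^H\dot U)=\operatorname{Re}\big((LU)^H\dot U\big).$$

At $t=0$ we have $\dot U=z$ and $\ddot U_i=U_i^*(2j\vartheta_i\nu_i/V_i^*-\vartheta_i^2)$. Differentiating there gives

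$$\eta^TJ\eta=z^HKz+\sum_i\big(2P_i^*\vartheta_i\nu_i/V_i^*-Q_i^*\vartheta_i^2\big).$$

Adding $\sum_i\eta_i^T\Sigma_i\eta_i$ yields $\Psi_L(z)$, and $\eta\mapsto z$ is a real-linear bijection. ∎

## Appendix B: Proof of Theorem 1

We use the following standard facts [20], [22].

- **(F1)** An equilibrium of a $C^1$ vector field is locally exponentially stable if and only if its Jacobian is Hurwitz.
- **(F2)** The Fejér means of a bounded measurable periodic function converge to it almost everywhere.
- **(F3)** The Fourier transform of a nonzero $L^2$ function supported on a half-line is nonzero almost everywhere.

We also need a consequence of (F1).

- **(F4)** If a loop (1)–(2) is exponentially stable and $w\in\mathcal S$, the set of real $s$ for which it rides through $sw$ is open and contains $0$.

Indeed, a quadratic Lyapunov function satisfies $\dot{\mathcal V}\le-a\mathcal V+a'|w|^2$, with $a,a'>0$, for small $|x-x^*|$ and $|w|$. A solution that is close to $x^*$ at a sufficiently late time therefore converges, with $x-x^*\in L^2$. Continuous dependence on $s$ up to that time gives (F4).

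### 1) Duality at a pair of frequencies

For given buses $1,\dots,n$, put $D_\alpha=\operatorname{diag}(\alpha_i)$ and $D_\beta=\operatorname{diag}(\beta_i)$. Let $\mathcal L$ be the convex set of matrices $L=K+jG$, with $K,G$ Hermitian but not necessarily real, that satisfy $\Psi_L\ge0$ and (4). By Lemma 1, admissibility means

$$L\in\mathcal L,\qquad L=L^T,\qquad LU^*=jI^*.$$

Let $\mathcal A$ be the convex set of pairs $L_\pm=K_\pm+jG_\pm$, with Hermitian parts, such that $0\preceq G_\pm\preceq\Gamma$ and

$$\sum_\pm a_\pm^H(K_\pm+D_\alpha)a_\pm+2\operatorname{Re}(a_+^TD_\beta a_-)\ge0\quad\text{for all }a_\pm\in\mathbb C^n.\tag{B.1}$$

This set is invariant under swapping $L_+$ and $L_-$. Averaging $\Psi_L(e^{jt}a_++e^{-jt}a_-)$ over $t$ shows that $(L,L)\in\mathcal A$ whenever $L\in\mathcal L$.

Let $\mathcal M$ be the closed convex cone of triples $\mathbf m=(\mu_+,\mu_-,\rho)$ with $\mu_\pm=p_\pm+jq_\pm$, $p_\pm\ge0$, and $|\rho|^2\le p_+p_-$. For $v_\pm,c_\pm\in\mathbb C^n$, define the concave functions

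$$h_i(\mathbf m)=\sum_\pm\Big[2\operatorname{Re}(\overline{\mu_\pm v_{\pm i}}\,c_{\pm i})-(2\alpha_ip_\pm+2\gamma_iq_\pm^-+|\mu_\pm|^2)|v_{\pm i}|^2\Big]-4\operatorname{Re}(\rho\beta_iv_{+i}v_{-i}).\tag{B.2}$$

A multiplier is the same as a measurable map $\mathbf m:(0,\infty)\to\mathcal M$. The left side of (7) is $\int_0^\infty h_i\,d\omega$, evaluated at $v_\pm=\hat v(\pm\omega)$ and $c_\pm=\hat c(\pm\omega)$. Since $2|\rho v_{+i}v_{-i}|\le\sum_\pm p_\pm|v_{\pm i}|^2$, Young's inequality gives

$$h_i\le\sum_\pm\Big[2\big(|c_{\pm i}|+(|\alpha_i|+|\beta_i|+\gamma_i)|v_{\pm i}|\big)^2-\tfrac12|\mu_\pm v_{\pm i}|^2\Big].\tag{B.3}$$

**Lemma B.1.** We have

$$\Delta:=\inf_{\mathcal A}\sum_\pm|c_\pm+L_\pm v_\pm|^2\ \ge\ \sup_{\mathcal M}\sum_ih_i,$$

with equality if $v_+\ne0$ and $v_-\ne0$.

*Proof.* Put $\varpi=v_+^TD_\beta v_-$. Apply (B.1) to $a_+=\sqrt{p_+}e^{j\phi}v_+$ and $a_-=\sqrt{p_-}v_-$, and optimize $\phi$. Together with the bounds on $G_\pm$, this gives

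$$\sum_\pm\operatorname{Re}(\bar\mu_\pm v_\pm^HL_\pm v_\pm)\ge2\sqrt{p_+p_-}\,|\varpi|-\sum_\pm v_\pm^H(p_\pm D_\alpha+q_\pm^-\Gamma)v_\pm.\tag{B.4}$$

The number $2\sqrt{p_+p_-}|\varpi|$ is the maximum of $-2\operatorname{Re}(\rho\varpi)$ over the allowed $\rho$. For $r_\pm=c_\pm+L_\pm v_\pm$, it follows that

$$\sum_\pm|r_\pm|^2\ge\sum_\pm\big[2\operatorname{Re}((\mu_\pm v_\pm)^Hr_\pm)-|\mu_\pm v_\pm|^2\big]\ge\sum_ih_i.$$

Now let $v_\pm\ne0$. We first show that the right side of (B.4) is the infimum of the left side over $\mathcal A$. Take $G_\pm=\Gamma$ if $q_\pm<0$, and $G_\pm=0$ otherwise. Let $\Pi_\pm$ be the orthogonal projection onto $\mathbb Cv_\pm$. For $s_\pm>0$ with $s_+s_->|\varpi|^2$, set

$$K_\pm=-D_\alpha+s_\pm|v_\pm|^{-2}\Pi_\pm+t(\mathbb I-\Pi_\pm).$$

The real quadratic form (B.1) is positive definite on $\mathbb Cv_+\times\mathbb Cv_-$. This subspace is the kernel of the positive semidefinite term multiplied by $t$, so (B.1) holds for large $t$. Moreover, $v_\pm^H(K_\pm+D_\alpha)v_\pm=s_\pm$, and the infimum of $p_+s_++p_-s_-$ is $2\sqrt{p_+p_-}|\varpi|$, as required.

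Let $\mathcal R$ be the convex set of all residuals $r=(r_+,r_-)$, and let $z$ be the point of least norm in its closure. Then

$$\Delta=|z|^2=\inf_{r\in\mathcal R}\operatorname{Re}(z^Hr).$$

We may add $t\xi\xi^H$ to $K_+$ for any vector $\xi$ and any $t>0$. Hence $\operatorname{Re}[(z_+^H\xi)(\xi^Hv_+)]\ge0$ for all $\xi$. If $z_+$ and $v_+$ were linearly independent, some $\xi$ would have $\xi^Hv_+=1$ and $\xi^Hz_+=-1$, a contradiction. So $z_+=\mu_+v_+$, and $\xi=v_+$ gives $p_+\ge0$. Likewise, $z_-=\mu_-v_-$ with $p_-\ge0$.

For these $\mu_\pm$ and the maximizing $\rho$, the sharpness of (B.4) gives

$$\sum_ih_i=2\inf_{r\in\mathcal R}\operatorname{Re}(z^Hr)-|z|^2=\Delta.\qquad∎$$

### 2) Realization by a finite network

**Lemma B.2.** Suppose that (9) holds in every admissible system. Take an admissible system with $n$ buses and matrix $L^0$, and choose an arbitrary excursion for each bus. Then

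$$\sum_iE_i\le\int_0^\infty\Delta(\omega)\,d\omega,$$

where $\Delta(\omega)$ is evaluated at $\hat v(\pm\omega)$ and $\hat c(\pm\omega)$.

*Proof.* Fix $\delta>0$.

*Step 1: A periodic symbol.* Take a dense sequence in $\mathcal A$ that starts with $(L^0,L^0)$. At each $\omega>0$, select the first pair with least residual among a fixed number of initial terms. If that number is large, dominated convergence gives a bounded measurable $\Lambda:\mathbb R\to\mathbb C^{n\times n}$ such that $(\Lambda(\omega),\Lambda(-\omega))\in\mathcal A$ almost everywhere and

$$\int_{\mathbb R}|\hat c+\Lambda\hat v|^2d\omega<\int_0^\infty\Delta\,d\omega+\delta.\tag{B.5}$$

Replace $\Lambda$ by the periodic extension of its restriction to $(-\pi/\tau,\pi/\tau)$. The pair property is preserved. So is (B.5) for small $\tau>0$, again by dominated convergence. Write $\langle\cdot\rangle$ for the mean over one period.

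*Step 2: Delayed copies.* Take $N$ copies of the $n$ buses. For $\xi=(\xi_0,\dots,\xi_{N-1})\in(\mathbb C^n)^N$, put $\check\xi(\eta)=\sum_k\xi_ke^{jk\tau\eta}$. Define a block Toeplitz matrix $T$ by

$$(T\xi)_k=\big\langle e^{-jk\tau\eta}\Lambda(\eta)\check\xi(\eta)\big\rangle.$$

By Parseval's identity, $T$ satisfies (4). Also, $2\Psi_T(\xi)$ is the mean of the left side of (B.1) with $L_\pm=\Lambda(\pm\eta)$ and $a_\pm=\check\xi(\pm\eta)$. Thus $T\in\mathcal L$.

Let copy $k$ perform the chosen excursions with delay $k\tau$. The stacked Fourier transforms are

$$\mathbf v=(e^{-jk\tau\omega}\hat v(\omega))_k,\qquad\mathbf c=(e^{-jk\tau\omega}\hat c(\omega))_k.$$

Put $D_N(\eta)=\sum_{k=0}^{N-1}e^{jk\tau\eta}$. The blocks of $\mathbf c+T\mathbf v$ are $N$ of the Fourier coefficients of

$$\eta\mapsto D_N(\eta-\omega)\big(\hat c(\omega)+\Lambda(\eta)\hat v(\omega)\big).$$

Bessel's inequality gives

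$$\frac1N|\mathbf c+T\mathbf v|^2\le\Big\langle\frac{|D_N(\eta-\omega)|^2}N\,|\hat c(\omega)+\Lambda(\eta)\hat v(\omega)|^2\Big\rangle.\tag{B.6}$$

The weight is the Fejér kernel. By (F2), applied to $\Lambda$ and $\Lambda^H\Lambda$, the right side tends to $|\hat c(\omega)+\Lambda(\omega)\hat v(\omega)|^2$ for almost every $\omega$.

*Step 3: Restoring the power flow.* Let $\Pi=N^{-1}\mathbf1\mathbf1^T\otimes\mathbb I$ and

$$T'=(\mathbb I\otimes L^0)\Pi+(\mathbb I-\Pi)T(\mathbb I-\Pi).$$

The real orthogonal projection $\Pi$ commutes with every matrix of the form $\mathbb I\otimes A$. Hence

$$\Psi_{T'}(\xi)=\Psi_{\mathbb I\otimes L^0}(\Pi\xi)+\Psi_T(\xi-\Pi\xi)\ge0,$$

and (4) splits in the same way. So $T'\in\mathcal L$, and $T'(\mathbf1\otimes U^*)=j\mathbf1\otimes I^*$. Furthermore,

$$|\mathbf c+T'\mathbf v|\le|\mathbf c+T\mathbf v|+|\Pi\mathbf c|+(|L^0|+\sup|\Lambda|)\,|\Pi\mathbf v|.$$

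For fixed $\omega$, the last two terms are $O(N^{-1/2}|D_N(\omega)|)$. They tend to zero when $\tau\omega\notin2\pi\mathbb Z$.

Since $|T'|$ is bounded in $N$, the functions $N^{-1}|\mathbf c+T'\mathbf v|^2$ have a common integrable majorant. The reverse Fatou lemma, (B.5), and (B.6) give, for large $N$,

$$\frac1N\int_{\mathbb R}|\mathbf c+T'\mathbf v|^2d\omega<\int_0^\infty\Delta\,d\omega+\delta.\tag{B.7}$$

*Step 4: Restoring reciprocity.* Rotate each bus so that its $\beta_i$ is real, and conjugate $T'$ by the corresponding diagonal unitary matrix. This preserves membership in $\mathcal L$, the power flow equation, and (B.7). Write the resulting matrix again as $T'=K'+jG'$.

Add a second set of the same buses, rotated by $\pi/2$. For Hermitian $H$, define the real symmetric matrix

$$H^\sharp=\begin{pmatrix}\operatorname{Re}H&\operatorname{Im}H\\-\operatorname{Im}H&\operatorname{Re}H\end{pmatrix}.$$

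It maps $(\xi,j\xi)$ to $(H\xi,jH\xi)$, and $(\zeta,-j\zeta)$ to $(\bar H\zeta,-j\bar H\zeta)$. Let $L=K'^\sharp+jG'^\sharp$, which is symmetric. Every vector has the form $(\xi+\zeta,j(\xi-\zeta))$. Because the $\beta_i$ are real,

$$\Psi_L\big(\xi+\zeta,j(\xi-\zeta)\big)=2\Psi_{T'}(\xi)+2\Psi_{T'}(\bar\zeta)\ge0.$$

The same decomposition proves (4). Finally, $L(\xi,j\xi)=(T'\xi,jT'\xi)$, so the power flow equation holds. This system of $2nN$ buses is admissible.

Let the second set perform the rotated excursions of the first, and define $w$ by (2). Then $w\in\mathcal S$, and by uniqueness of solutions the system rides through $w$. Inequality (9) reads

$$2N\sum_iE_i\le2\int_{\mathbb R}|\mathbf c+T'\mathbf v|^2d\omega.$$

Combine this with (B.7) and let $\delta\to0$. ∎

### 3) Proof of part 1

*Sufficiency.* Suppose that Condition 1 holds. Let any loop with $L\in\mathcal L$, admissible or not, ride through $w$. Inequality (7) is invariant under rotation. Plancherel's theorem and Lemma B.1 give

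$$\|w\|^2=\int_0^\infty\sum_\pm|\hat c(\pm\omega)+L\hat v(\pm\omega)|^2d\omega\ge\sum_i\int_0^\infty h_i\,d\omega\ge\sum_iE_i.\tag{B.8}$$

*Necessity.* Suppose that (9) always holds. Excursions with $v\equiv0$ satisfy (7) trivially, so we consider only the others and may assume that one exists. For such an excursion $e$, let $F_e(\mathbf m)$ be the left side of (7) minus its severity. This functional is concave and is finite on bounded multipliers. By (B.3), it is bounded above.

Take excursions $e_1,\dots,e_s$ and positive integers $n_1,\dots,n_s$. By Assumption 1, a disjoint union of admissible systems contains $n_k$ distinct buses that can perform a rotation of $e_k$, for each $k$. Keep its other buses at rest.

By (F3), $\hat v(\pm\omega)\ne0$ almost everywhere. Lemmas B.1 and B.2 then give

$$\int_0^\infty\sup_{\mathcal M}\sum_ih_i\,d\omega\ge\sum_iE_i.$$

At each $\omega$, select the best among the initial terms of a dense sequence in $\mathcal M$ that starts at $0$. Monotone convergence yields

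$$\sup_{\mathbf m\text{ bounded}}\sum_kn_kF_{e_k}(\mathbf m)\ge0.\tag{B.9}$$

We claim that, for every $\delta>0$, some bounded multiplier has $F_{e_k}>-\delta$ for all $k$. Otherwise the convex set

$$\{t\in\mathbb R^s:\text{some bounded }\mathbf m\text{ has }t_k\le F_{e_k}(\mathbf m)\text{ for all }k\}$$

misses $(-\delta,\infty)^s$. Separation gives weights $a_k\ge0$, summing to one, with $\sum_ka_kF_{e_k}\le-\delta$ on all bounded multipliers. Each $F_{e_k}$ is bounded above, so we can raise the weights to positive rationals while keeping the sum at most $-\delta/2$. This contradicts (B.9).

Fix one excursion $e_0$, with voltage $v_0$. Let $\mathcal H$ be the $L^2$ space of maps $(0,\infty)\to\mathbb C^3$ with weight $\min_\pm|\hat v_0(\pm\omega)|^2$. The weight is integrable and, by (F3), positive almost everywhere. In particular, $\mathcal H$ contains the bounded multipliers. Define

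$$\mathcal Z(e,\delta)=\{\mathbf m\in\mathcal H:\ \mathbf m(\omega)\in\mathcal M\text{ a.e.},\ F_e(\mathbf m)\ge-\delta\}.$$

These sets are convex. They are closed, by passage to an almost everywhere convergent subsequence and the reverse Fatou lemma with (B.3). Hence they are weakly closed.

By (B.3) and $|\rho|\le\max_\pm|\mu_\pm|$, the set $\mathcal Z(e_0,1)$ is bounded and thus weakly compact. The claim shows that any finitely many of the sets intersect. Therefore all of them, over all $e$ and all $\delta>0$, have a common point. This point satisfies Condition 1.

### 4) Proof of part 2

*Sufficiency.* Let $L$ be admissible, and put $D_\kappa=\operatorname{diag}(\kappa_i)$. Since $\kappa_i+\alpha_i\ge|\beta_i|$, we have $D_\kappa\in\mathcal L$. So $L_s=(1-s)D_\kappa+sL\in\mathcal L$ for $s\in[0,1]$. By Condition 2, the loop with $L_0$ is exponentially stable.

Suppose that the loop with $L_s$ is exponentially stable, and let $w$ be continuous with compact support. By (F4), the loop rides through $\delta w$ for small $\delta>0$. By (B.8), its response satisfies $\|v_\delta/\delta\|\le C\|w\|$.

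As $\delta\to0$, $v_\delta/\delta$ tends pointwise to the response of the linearization. By Fatou's lemma, the linearization has $L^2$ gain at most $C$. The small-gain theorem and (F1) then show that the loop with $L_{s'}$ is exponentially stable whenever

$$C\,|s'-s|\,|L-D_\kappa|<1.$$

Finitely many such steps reach $s=1$.

*Necessity.* Take an admissible system, with matrix $L^0$, that contains the given device, and choose any $\kappa_i\ge|\beta_i|-\alpha_i$. Connect two copies of its buses by

$$\tfrac12\mathbf1\mathbf1^T\otimes L^0+\big(\mathbb I-\tfrac12\mathbf1\mathbf1^T\big)\otimes D_\kappa.$$

This matrix is symmetric, and it is admissible as in Step 3. The linearized loop leaves the antisymmetric subspace invariant and acts there as the linearized test connections. By (F1), these are exponentially stable. ∎

## Appendix C: Proof of Theorem 2

Let $A$ be the set of $s\in[0,1]$ for which the system rides through $sw$. By the sufficiency parts of Theorem 1 and by (F4), $A$ is relatively open and contains $0$. It remains to show that it is closed.

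For $s\in A$, bus $i$ obeys (8) with $r_i=sw_i-[(L-D_\kappa)v]_i$. The gain bound gives

$$\|r_i\|\le R_i':=\|w_i\|+Cl_i\|w\|<R_i.$$

Now let $s$ be a limit of points of $A$, and let $(-\infty,T)$ be the maximal interval of the corresponding solution. Continuous dependence gives $\int_{-\infty}^T|r_i|^2dt\le R_i'^2$.

For $T'<T$, continue $r_i$ after $T'$ by a short ramp to zero. The result is in $\mathcal S$ and has norm at most $R_i$. Hence $x_i$ stays, on all of $(-\infty,T)$, in the compact set associated with the margin. It follows that $T=\infty$ and that $\dot x$ is bounded.

So $r_i$ is uniformly continuous and square integrable, and it tends to zero by Barbalat's lemma. Thus $r_i\in\mathcal S$ and $\|r_i\|\le R_i$, so every bus performs an excursion. Therefore $s\in A$, and $A=[0,1]$.

If $f_i$ is affine in $c_i$, the inequality $\dot{\mathcal V}\le-a\mathcal V+a'|r_i|^2$ for the test connection holds near $x_i^*$ for all values of $r_i$. For small $\|r_i\|$, the state stays in the small compact set $\{\mathcal V\le a'\|r_i\|^2\}$ and converges, with $x_i-x_i^*\in L^2$. This gives a positive margin. ∎

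## Appendix D: Proof of Theorem 3

Since $\operatorname{Im}(\bar I_i\,dU_i)=P_i\,d\theta_i+(Q_i/V_i)\,dV_i$, we have the exact identity

$$\operatorname{Re}(\bar c_i\,dU_i)=\tilde u_i^Tdy_i+d\Theta_i.\tag{D.1}$$

Here we used $\Theta_i=u_i^{*T}\tilde y_i+\operatorname{Im}(\bar I_i^*v_i)$, which agrees with its definition.

Taylor expansion gives $2\Theta_i+\tilde y_i^T\Sigma_i\tilde y_i=\psi_i(v_i)+O(|\tilde y_i|^3)$. Hence

$$W=\sum_i[S_i-S_i(x_i^*)]+\tfrac12\Psi_L(v)+O(|\tilde y|^3),$$

which is positive definite near $x^*$ by Lemma 1.

From $c=-(K+jG)v$,

$$\operatorname{Re}(c^H\dot v)=-\frac d{dt}\tfrac12v^HKv-\operatorname{Im}(v^HG\dot v),\qquad\operatorname{Re}(v^Hc)=-v^HKv.$$

Put $z_\pm=\dot v\pm jbv$, so that $4b\operatorname{Im}(v^HG\dot v)=z_+^HGz_+-z_-^HGz_-$. Summing (11) and using (D.1), we obtain

$$\dot W\le-\epsilon\Psi_L(v)-\frac1{4b}\big[z_+^HGz_++z_-^H(\Gamma-G)z_-\big]-\sum_i\varphi_i\le-\sum_i\varphi_i.$$

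This proves part 1.

A compact component of a sublevel set is positively invariant. On the limit set of any solution in it, $W$ is constant. There $\varphi_i=0$, so $y$ is constant, and therefore $x$ is constant. The limit set thus consists of equilibria. Since $x^*$ is isolated, it is the only equilibrium in its component at small positive levels. This proves part 2. ∎

## Appendix E: Proof of Proposition 1

*Condition 3.* Let $Z=(V^*\sin\vartheta/V,\ V-V^*\cos\vartheta)^T$. Then $dU(Z)=v$ and $Z=\tilde y+O(|\tilde y|^2)$. Evaluating (D.1) on $Z$ gives

$$\operatorname{Re}(\bar vc)-\psi(v)=\tilde u^TZ-\sigma|\tilde y|^2+O(|\tilde y|^3).\tag{E.1}$$

Take

$$S=\frac m2\dot\theta^2+\frac{k_1}2\vartheta^2+\int_{V^*}^V\chi(s)\,ds-\frac\sigma2|\tilde y|^2+\epsilon\Big(m\dot\theta Z_1+\frac{d_1}2\vartheta^2+\frac{d_2}2\nu^2\Big).$$

This is a function of the state, with zero gradient at $x^*$. Its Hessian there is positive definite, because $k_1,k_2>\sigma$ and $d_1>\epsilon m$. By (12) and (E.1),

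$$\dot S=(\tilde u-\sigma\tilde y)^T\dot y+\epsilon[\operatorname{Re}(\bar vc)-\psi(v)]-\frac\gamma{4b}|\dot v-jbv|^2-H_1-H_2+\mathcal O,$$

where

$$H_1=(d_1-\epsilon m)\dot\theta^2+\epsilon(k_2-\sigma)\nu^2-\frac\gamma{4b}(V^*\dot\theta-b\nu)^2,$$

$$H_2=d_2\dot V^2+\epsilon(k_1-\sigma)\vartheta^2-\frac\gamma{4b}(\dot V+bV^*\vartheta)^2.$$

The terms in $\ddot\theta$ cancel exactly. The remainder is at most quadratic in $\dot y$, and $\mathcal O=O\big(|\tilde y|(|\tilde y|^2+|\dot y|^2)\big)$ uniformly in $\dot y$.

By the Cauchy–Schwarz inequality and (13), $H_1$ and $H_2$ are positive definite. Near $y^*$, the quantities $|\tilde y|^2+|\dot y|^2$ and $|v|^2+|\dot v|^2$ are comparable. Hence (11) holds for small $r_0$ and $\delta$.

*Condition 2 and the margins.* Take $\kappa>|\beta|-\alpha$. The computation in Appendix D applies to the test connection, with $K=\kappa$ and $G=0$. It gives a smooth $W$ with positive definite Hessian and

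$$\dot W\le-\delta(|v|^2+|\dot v|^2)\le-\delta'|x-x^*|^2$$

near $x^*$, for some $\delta'>0$. So the test connection is exponentially stable. The three models are affine in $c$, and Appendix C gives positive margins.

*Condition 1.* Let $\delta$ now be the minimum over the family. Integrate (11) along an excursion up to time $T$ and use (D.1). The boundary terms tend to zero as $T\to\infty$. Since $v,c\in L^2$, Young's inequality shows that $\dot v\in L^2$. Letting $T\to\infty$,

$$\int\Big\{\operatorname{Re}[\bar c(\dot v+\epsilon v)]-\epsilon\psi(v)-\frac\gamma{4b}|\dot v-jbv|^2\Big\}dt\ge\delta(\|v\|^2+\|\dot v\|^2).$$

Choose $t_0=\delta/\max(1,\epsilon)^2$, $\mu=t_0(\epsilon+j\omega)$, and $\rho=t_0\epsilon$, which satisfy (6). Multiply the last inequality by $2t_0$, and apply Plancherel's theorem and $(\omega-b)^2\ge4b\omega^-$. The left side of (7) is then at least

$$\int\big[2t_0\delta(1+\omega^2)-t_0^2(\epsilon^2+\omega^2)\big]|\hat v|^2d\omega\ge t_0\delta(\|v\|^2+\|\dot v\|^2).$$

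Since $t_0\delta=C^{-2}$, Condition 1 holds with the stated severity. ∎
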